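# Towards Tight Guarantees for Offline Reinforcement Learning under Diverse Data Corruption in Nearly Deterministic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust offline reinforcement learning (RL) is often tested on datasets in which a random 30% of the transitions have a corrupted state, action, reward or next state. At such rates, existing guarantees carry an error that does not vanish with more data. We study this setting for finite model classes and any rate $c<1/2$, letting an adversary rewrite one element of each randomly selected transition.

For deterministic systems whose candidate models are injective in the state and in the action, one algorithm removes all four attacks. Its regret against any policy with concentrability $C$ is $\tilde O(C/N)$ from $N$ samples. We then allow noise of size $\sigma$, assuming Lipschitz values and models whose sensitivities differ by at most a factor $\kappa>1$. The fifteen possible sets of attacked elements fall into three types $\iota\in\{0,1,2\}$, with exponent
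$$\alpha=\frac{\iota\log\kappa}{2\log((1-c)/c)}.$$
For small $\sigma$, the limiting minimax regret scales as $\min\{1,\sigma C^{\alpha}\}$ if $\alpha<1$ and as $\min\{1,C\sigma^{1/\alpha}\}$ if $\alpha>1$. Every single element has $\alpha=0$, so the dependence on coverage comes entirely from the diversity of the attack. These results rest on a characterization, for arbitrary attacks and arbitrary finite classes of set-valued models, of how accurate a confidence set can be.

## 1 Introduction

Offline RL learns a policy from logged transitions $(s,a,r,s')$, and any of the four entries may have been logged wrongly. Yang et al. (2024) built a benchmark around this fact. They select 30% of the transitions at random and perturb one element of each. Their algorithm, Robust IQL (RIQL), keeps much of its performance under all four attacks, with hyperparameters chosen separately for each.

Theory has not explained why such heavy corruption is survivable. The bounds of Yang et al. (2024), Zhang et al. (2022) and Ye et al. (2023) contain a term that stays positive when a constant fraction of the data is corrupted. In general this is unavoidable. An adversary who can rewrite states may direct all its corruptions at a rare but important state and outvote the clean data there. This defeats every learner once the rate $c$ reaches order $1/C$, where $C$ measures how well the data cover the target policy. Two questions follow. When can a constant rate of corruption, on any element, be removed? And does it cost anything not to know which element is attacked?

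We first show that reversibility is enough to remove it. Suppose the system is deterministic and belongs to a finite class of models, each injective in the state and in the action. Then a single algorithm has regret $\tilde O(C/N)$ for every $c<1/2$, however large the perturbations are and however the attacked element varies between transitions (Theorem 5). The threshold $1/2$ is sharp.

With noise, diversity has a price. Suppose that outcomes lie within distance $\sigma$ of one model, that the sensitivities of any two models differ by at most a factor $\kappa$, and that values are Lipschitz. If the attacked element is known, the limiting regret is of order $\sigma$ and does not depend on $C$. If it may be either the state or the action, the regret of every algorithm grows polynomially with $C$. We determine the exponent for every set of elements, with upper and lower bounds that also match in the horizon (Theorems 8 and 9). A logarithmic gap remains only at $\alpha=1$.

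One mechanism is behind both results. Two models can explain the same corrupted data only through a chain of transitions in which each is genuine under one model and, under the other, a forgery of its predecessor. Each link multiplies the available probability by $c/(1-c)$. We prove that these chains are the only obstruction to accurate confidence sets, for any attack and any finite class of set-valued models (Theorems 3 and 4). All our results are statistical, and we do not claim computational efficiency.

## 2 Related Works

**Robust Offline RL.** Zhang et al. (2022) study linear MDPs in which the adversary also chooses which transitions to corrupt, and show that a bias is then unavoidable. Ye et al. (2023) treat general function classes under a cumulative budget, and Tran et al. (2026) treat sparse models. Maity and Mitra (2026) analyze tabular Q-learning under reward and state corruption. All of these bounds have a bias that depends on the amount of corruption. We use the random positions of the benchmark, together with the structure of the dynamics, to remove this bias or determine its size. Empirical defenses include sequence modeling (Xu et al., 2025) and dataset recovery (Liu et al., 2025). Lyu et al. (2022) check synthetic transitions with forward and backward models.

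**Learning with Noise.** Adversarial labels at random positions permit consistent learning below rate $1/2$ (Sloan, 1988; Massart and Nédélec, 2006). Theorem 5 reduces to this fact when only rewards and next states are attacked. If whole examples can be replaced, an error of order $c/(1-c)$ is unavoidable (Kearns and Li, 1993). In our terms these are the cases of no chain and of a chain of length one, and our lower bound iterates the idea of Kearns and Li. Blanc and Valiant (2024) describe general adversaries by cost functions in order to compare adaptive and oblivious attacks.

**Misspecification and Coverage.** Amortila et al. (2024) show that, without corruption, a uniform model error need not be amplified by concentrability. They compare pairs of models where the two disagree, and we use that idea too. In our setting their conclusion survives any one known attack and fails for diverse attacks. Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006). Our planning step is the pessimistic rule of Uehara and Sun (2022).

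## 3 Preliminaries

**Reinforcement Learning.** An MDP has a set $X$ of available *inputs* $x=(s,a)$, a set $Y$ of *outcomes* $y=(r,s')$ with $|r|\le R_{\max}$, a kernel $P(y\mid x)$, a discount $\gamma\in[0,1)$ and a known initial distribution. We write $J(\pi)$ for the expected return and $d^\pi$ for the normalized discounted distribution of inputs. The regret of $\hat\pi$ against $\pi$ is $J(\pi)-J(\hat\pi)$. To avoid measurability issues, all spaces are countable. No bound depends on their size.

**Clean Data and Corrupted Data.** Tuples $z_i=(x_i,y_i)$, $i\le N$, are drawn independently from $\rho=\mu\otimes P$, with $\mu$ unknown. A policy is *$C$-covered* if $d^\pi\le C\mu$.

An *attack* assigns to each tuple $z$ a set $U(z)\ni z$ of permitted replacements. Independently of everything else, each tuple is *wild* with probability $\eta\le1/2$. Otherwise it is *exposed* with probability $c\in(0,1/2)$ and *clean* with probability $1-c$. The adversary sees all tuples and their statuses. It may replace an exposed $z_i$ by any member of $U(z_i)$, and a wild tuple by anything.

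The learner sees only the resulting tuples, whose empirical distribution is $\hat\nu$. It knows $U$, $c$ and $\eta$, and upper bounds on the two rates suffice. Wild tuples are needed only for the mixed attack in Section 6.2. Throughout,
$$\theta=\frac{c}{1-c}.$$

For a nonempty $I\subseteq\{s,a,r,s'\}$, the attack $U_I$ may change any one element in $I$ by any amount. The element may vary between tuples. The random and adversarial single-element attacks of Yang et al. (2024) are of this form.

## 4 Identifying Models under Diverse Data Corruption

### 4.1 Motivating Observation

Let $f$ be the true deterministic model, and let $g$ be a rival that is injective in the state and in the action. Two distinct tuples that fit $g$ differ in at least two elements. So a forged tuple that fits $g$ but not $f$ must have been made from a tuple that fits $f$ but not $g$. Only a fraction $c$ of those tuples are exposed, and $f$ wins the vote when $c<1/2$.

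With noise, a tuple that fits both models can be turned into one that narrowly fits only $g$. If $g$ were true, that tuple could itself be the source of a forgery that favors $f$ by a wider margin, and so on. We now show that such sequences determine what can be learned.

### 4.2 Theoretical Analysis

In this section a model is described only by the tuples that it considers possible.

**Assumption 1 (Realizability).** Each $f$ in a finite class $\mathcal F$ has a set of tuples $\Gamma_f$, and the true model $f^*\in\mathcal F$ satisfies $\rho(\Gamma_{f^*})=1$.

**Definition 2 (Chains).** A *chain* of length $J\ge0$ for $f,g\in\mathcal F$ is a sequence $z_0,\dots,z_J$ such that

- $z_0\in\Gamma_f\cap\Gamma_g$ and $z_j\in U(z_{j-1})$ for $j\geq1$;
- $z_1,\dots,z_J$ lie alternately in $\Gamma_g\setminus\Gamma_f$ and $\Gamma_f\setminus\Gamma_g$, starting with either.

The *depth* of a tuple is the least length of a chain ending at it, or $\infty$ if there is none. We write $E^j_{f,g}$ for the set of tuples in $\Gamma_f$ of depth at least $j$.

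Fix $\delta\in(0,1)$, and let $n=\lceil(\log N)/(1-\theta)\rceil$ and $L=\log(6(n+1)|\mathcal F|/\delta)$. We keep a model if the evidence against it at each depth could have been forged from the evidence for it one level earlier:
$$\widehat{\mathcal F}=\Big\{f:\ \sqrt{\hat\nu(E^j_{g,f})}\le\sqrt{\theta\,\hat\nu(E^{j-1}_{f,g})}+\sqrt\eta+3\sqrt{L/N}\quad\forall g\in\mathcal F,\ 1\le j\le n\Big\}.\tag{1}$$

An *instance* consists of a true model $f$, a law $\rho$ on $\Gamma_f$ and an adversary. A procedure that outputs a set of models is *honest* if, on every instance, the set contains the true model with probability at least $1-\delta$.

**Theorem 3 (Depth determines the error).** Let Assumption 1 hold and let $U$ be any attack.

(a) With probability at least $1-\delta$, we have $f^*\in\widehat{\mathcal F}$, and for all $g\in\widehat{\mathcal F}$ and $j\in\{0,1,\dots,\infty\}$,
$$\rho(E^j_{f^*,g})\le8\theta^j+\varepsilon_N,\qquad\text{where }\ \varepsilon_N=\frac{1100\,(\eta+L/N)}{(1-2c)^2}.$$

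(b) Let $z\in\Gamma_f\setminus\Gamma_g$ have finite depth $j$. There is an instance with true model $f$ and $\rho(\{z\})\ge(1-\theta)\theta^j$ on which, for every $N$, every honest procedure retains $g$ with probability at least $1-2\delta$.

The proof is in Appendix A.1. Up to constants depending on $c$, the probability that an adversary can hide on a set of disagreements is $\theta^j$, where $j$ is the least depth in that set.

For expected losses there is a formula with universal constants. Let $\ell_g$ be any loss on tuples that takes values in $[0,1]$ and vanishes on $\Gamma_g$. Define
$$\Omega=\sup_{f,g}\ \sup_{\text{chains}}\ \frac{\sum_{j=0}^J\theta^j\,(\ell_f+\ell_g)(z_j)}{\sum_{j=0}^J\theta^j}.$$

**Theorem 4 (Optimal accuracy within a factor of four).** Let Assumption 1 hold, let $U$ be any attack, and let $\eta=0$.

(a) There is a procedure whose output, with probability at least $1-\delta$, contains $f^*$ and contains only models $g$ with
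$$\mathbb E_\rho\,\ell_g\le2\Omega+\frac{2}{1-2c}\sqrt{\frac{2\log(|\mathcal F|/\delta)}{N}}.$$

(b) For each $\Omega'<\Omega$ there is an instance on which, for every $N$, every honest procedure retains a model $g$ with $\mathbb E_\rho\,\ell_g\ge\Omega'/2$ with probability at least $1-2\delta$.

See Appendix A.2 for the proof. The ratio $\Omega$ has the form of a Gittins index (Gittins, 1979) for a control problem with discount $\theta$. The procedure in (a) uses the value function of that problem as its robust loss.

## 5 Robust Offline RL for Diverse Data Corruption

From now on each $f\in\mathcal F$ is a map $X\to Y$. It defines a deterministic MDP with returns $J_f$ and values $V_f^\pi$. Given a metric $d$ on $Y$ and a tolerance $\sigma\in[0,1]$, let
$$e_f(x,y)=d(y,f(x)),\qquad\Gamma_f=\{z:e_f(z)\le\sigma\}.$$
Our algorithm forms the set (1) and, for a class $\Pi$ of stationary policies, returns
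$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \min_{g\in\widehat{\mathcal F}}J_g(\pi).\tag{2}$$
If the maximum is not attained, an arbitrarily accurate near-maximizer serves.

### 5.1 Exact Recovery in Reversible Systems

Call $f$ *reversible* if it is injective in $s$ for each fixed $a$, and injective in $a$ for each fixed $s$. The first property holds for the time-step map of any globally Lipschitz differential equation. The second says that different actions have different effects. Here we take $\sigma=0$.

**Theorem 5 (Exact recovery).** Suppose that the MDP is deterministic and equals some $f^*\in\mathcal F$, and that every model in the finite class $\mathcal F$ is reversible. Let $U=U_{\{s,a,r,s'\}}$, $c<1/2$ and $\eta=0$. Each of the following holds with probability at least $1-\delta$.

(a) For every $C$-covered $\pi\in\Pi$,
$$J(\pi)-J(\hat\pi)\le\frac{2200\,R_{\max}}{(1-\gamma)^2(1-2c)^2}\cdot\frac{CL}{N}.$$

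(b) Let $\hat f$ maximize $\hat\nu(\Gamma_f)$, and delete all tuples outside $\Gamma_{\hat f}$. The number of clean tuples deleted and the number of false transitions kept are each at most $16\log(4|\mathcal F|/\delta)/(1-2c)^2$.

The proof is in Appendix A.4. Part (b) needs one empirical risk minimization and no knowledge of $c$. It reduces the number of false transitions from order $N$ to a number independent of $N$, and can precede any offline RL method.

The condition $c<1/2$ is necessary. Take one state and two actions with rewards $(1,0)$ or $(0,1)$. Flipping exposed rewards at rate $1/2$ makes the two cases indistinguishable.

### 5.2 Noisy Systems and the Price of Diversity

**Assumption 6 (Bounded Noise and Distortion).** The class $\mathcal F$ is finite, and:

(i) There is $f^*\in\mathcal F$ such that $e_{f^*}(x,y)\le\sigma$ whenever $P(y\mid x)>0$. The metric is normalized so that $e_g(x,y)\le1$ for all such $(x,y)$ and all $g\in\mathcal F$.

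(ii) There is $\kappa>1$ such that, for all $f,g\in\mathcal F$ and all inputs $x,x'$ differing only in the state or only in the action,
$$d(f(x),f(x'))\le\kappa\,d(g(x),g(x')).$$

Part (i) covers both process noise of unknown law and model misspecification. Part (ii) is a quantitative form of reversibility. It holds with $\kappa=B^2$ if all models are $B$-bi-Lipschitz in each argument. It also permits irreversible steps that all models share, such as known resets.

**Assumption 7 (Lipschitz Values).** For all $g\in\mathcal F$ and $\pi\in\Pi$, the function $(r,s')\mapsto r+\gamma V_g^\pi(s')$ is $\Lambda$-Lipschitz with respect to $d$.

The fifteen sets $I$ fall into three types.

| Type $\iota$ | Attacked elements $I$ | Number of sets |
|---|---|---|
| 0 | a single element, or $\{r,s'\}$ | 5 |
| 1 | exactly one of $s,a$, and at least one of $r,s'$ | 6 |
| 2 | any set containing both $s$ and $a$ | 4 |

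Define
$$\alpha=\frac{\iota\log\kappa}{2\log(1/\theta)},\qquad
\Psi=\begin{cases}\min\{1,\ \sigma C^{\alpha}\}&\text{if }\alpha\le1,\\[2pt] \min\{1,\ C\sigma^{1/\alpha}\}&\text{if }\alpha>1.\end{cases}$$

**Theorem 8 (Upper bound).** Let Assumptions 6 and 7 hold and let $U=U_I$. With probability at least $1-\delta$, every $C$-covered $\pi\in\Pi$ satisfies
$$J(\pi)-J(\hat\pi)\le\frac{\Lambda}{1-\gamma}\big(K\Psi+C\varepsilon_N\big),$$
where $K$ depends only on $c$ and $\kappa$. If $\alpha=1$ and $\sigma>0$, then $\Psi$ is multiplied by $1+\log(1/\sigma)$.

The proof is in Appendix A.3. The algorithm does not need to know $C$. For $\iota\ge1$, the proof bounds the errors of every retained model by a power-law tail of index $1/\alpha$, up to the floor $\varepsilon_N$. As an example, $c=0.3$ and $\kappa=1.5$ give $\alpha\approx0$, $0.24$ and $0.48$ for the three types.

## 6 Lower Bounds

Each lower bound exhibits a finite family of MDPs, data distributions and adversaries. The learner may know the family, may use any number of samples, and may return a history-dependent policy. In each member an optimal policy is $C$-covered, and Assumption 7 holds with $\Lambda=2$ for all stationary policies. The stated expected regret is against that optimal policy, and every learner suffers it on some member. We assume $\gamma\ge1/2$ and $C\ge6$.

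### 6.1 Single-Element Corruption

**Theorem 9 (Matching lower bound).** Fix $c\in(0,1/2)$ and $\kappa>1$, and let $\eta=0$. There are $k,\sigma_0>0$, depending only on $c$ and $\kappa$, with the following property. For every $I$ and every $0<\sigma\le\sigma_0$, some family satisfying Assumption 6 forces regret at least
$$\frac{k\,\Psi}{1-\gamma}$$
under $U_I$. For $\iota\ge1$, regret $k\Psi$ is forced even if the same element is attacked throughout the dataset and the learner knows that it is one of two.

The proof is in Appendix A.5. For types 1 and 2, the unknown part of the hard instances is a choice between two linear maps. Together with Theorem 8, the last sentence shows that no algorithm can match both the best defense against observation attacks and the best defense against action attacks.

### 6.2 Mixed Corruption and the Role of Distortion

In the *mixed attack* of Yang et al. (2024), each of the four elements is exposed independently at rate $c_0$. We allow the adversary to rewrite all exposed elements.

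**Proposition 10.** Let $\sigma=0$.

(a) Under Assumptions 6 and 7 and the mixed attack with $c_0\le1/6$, algorithm (2) has regret $O\big(\frac{\Lambda C}{1-\gamma}(c_0^2+L/N)\big)$ against every $C$-covered $\pi\in\Pi$, with probability at least $1-\delta$. Some family satisfying these assumptions forces regret of order $\min\{1,Cc_0^2\}/(1-\gamma)$.

(b) Without Assumption 6(ii), some family forces regret of order $\min\{1,Cc\}/(1-\gamma)$ under $U_{\{s\}}$.

See Appendix A.6. Part (b) is the classical barrier of Kearns and Li (1993). Thus, in noiseless systems, bounded distortion removes that barrier for single-element attacks and squares the rate for the mixed attack.

## 7 Conclusion

Chains of forgeries, discounted by $c/(1-c)$, determine how accurately set-valued models can be identified from data corrupted at random positions. Reversible deterministic systems have no chains of positive length, so every single-element attack below rate $1/2$ can be removed. Under bounded noise, bounded distortion and Lipschitz values, errors can keep growing along a chain only if an input and a second element are both attackable. Their growth rate gives the exact exponent of coverage in the regret. Efficient algorithms, model-free versions and the logarithmic gap at $\alpha=1$ remain open.

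## A Theoretical Analysis

### A.1 Proof of Theorem 3

We first state two lemmas.

**Lemma 11.** If $M$ is binomial with mean $m$, then $\Pr(|\sqrt M-\sqrt m|>\sqrt t)\le2e^{-t}$.

*Proof.* The case $m=0$ is trivial. Otherwise, the Chernoff bound for either tail at level $k$ is $\exp(-(k\log(k/m)-k+m))$. Since $\log(k/m)\ge2(1-\sqrt{m/k})$, we have $k\log(k/m)-k+m\ge(\sqrt k-\sqrt m)^2$. ∎

**Lemma 12 (Two explanations).** Let $z_0,\dots,z_J$ be a chain whose even terms lie in $\Gamma_f$ and whose odd terms lie in $\Gamma_g$. Put $\nu_j=\theta^j/\sum_{i\le J}\theta^i$ for $j\le J$, and $\nu_{J+1}=0$. Define
$$\rho_f=\sum_{j\text{ even}}(\nu_j+\nu_{j+1})\,\delta_{z_j},\qquad\rho_g=\nu_0\delta_{z_0}+\sum_{j\text{ odd}}(\nu_j+\nu_{j+1})\,\delta_{z_j},$$
where $\delta_z$ is a point mass. These are probability laws on $\Gamma_f$ and $\Gamma_g$. Each can be corrupted into independent samples from $\sum_j\nu_j\delta_{z_j}$. The first adversary uses only the even-to-odd steps of the chain, and the second only the odd-to-even steps.

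*Proof.* Both laws have total mass $\sum_j\nu_j=1$. We may assume $\eta=0$, since the adversary can treat a wild tuple as exposed with probability $c$ and as clean otherwise.

Each adversary replaces an exposed tuple of index $j<J$ by $z_{j+1}$, except that the second leaves index $0$ alone. If a tuple occurs at several indices, its index is first drawn from the conditional law. For $j<J$ we have $c(\nu_j+\nu_{j+1})=\nu_{j+1}$. So mass $\nu_j$ stays at index $j$, and mass $\nu_{j+1}$ moves to index $j+1$. ∎

*Proof of Theorem 3.*

**Concentration.** Let $\xi=\sqrt{L/N}$. For $g\in\mathcal F$ and $0\le j\le n$, put $m_j=(1-\eta)(1-c)\rho(E^j_{f^*,g})$. Let $A_j$ be the fraction of indices $i$ that are clean with $z_i\in E^j_{f^*,g}$. Define $B_j$ in the same way for exposed indices, using the tuples before corruption. Let $D$ be the fraction of wild indices.

The means of these quantities are $m_j$, $\theta m_j$ and $\eta$, and none of them depends on the adversary. By Lemma 11 and a union bound, with probability at least $1-\delta$, for all $g$ and $j$,
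$$|\sqrt{A_j}-\sqrt{m_j}|\le\xi,\qquad\sqrt{B_j}\le\sqrt{\theta m_j}+\xi,\qquad\sqrt D\le\sqrt\eta+\xi.$$
We work on this event.

**The true model is retained.** Let $j\ge1$, $z\in\Gamma_{f^*}$ and $z'\in U(z)\cap E^j_{g,f^*}$. Then $z'\in\Gamma_g\setminus\Gamma_{f^*}$, so any chain ending at $z$ extends to $z'$. Hence $z\in E^{j-1}_{f^*,g}$.

Clean tuples never lie in $E^j_{g,f^*}$, so $\hat\nu(E^j_{g,f^*})\le B_{j-1}+D$. Therefore
$$\sqrt{\hat\nu(E^j_{g,f^*})}\le\sqrt{\theta m_{j-1}}+\sqrt\eta+2\xi\le\sqrt{\theta A_{j-1}}+\sqrt\eta+3\xi.$$
Since $A_{j-1}\le\hat\nu(E^{j-1}_{f^*,g})$, we get $f^*\in\widehat{\mathcal F}$.

**Retained models are accurate.** Let $g\in\widehat{\mathcal F}$ and $b_j=\max\{\hat\nu(E^j_{f^*,g}),\hat\nu(E^j_{g,f^*})\}^{1/2}$. Both models pass (1), so $b_j\le\sqrt\theta\,b_{j-1}+\sqrt\eta+3\xi$, with $b_0\le1$. For $j\le n$ this gives
$$\sqrt{m_j}\le b_j+\xi\le\theta^{j/2}+\frac{\sqrt\eta+4\xi}{1-\sqrt\theta}.$$
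Using $(1-\eta)(1-c)\ge1/4$ and $1-\sqrt\theta\ge(1-2c)/2$, we obtain
$$\rho(E^j_{f^*,g})\le8\theta^j+\frac{64\eta+1024\xi^2}{(1-2c)^2}.$$
For $j>n$, use $E^j_{f^*,g}\subseteq E^n_{f^*,g}$ and $\theta^n\le1/N\le\xi^2$. This proves (a).

**Lower bound.** Apply Lemma 12 to a shortest chain ending at $z$, exchanging the names of the models if necessary. In the instance whose true model contains $z$, that tuple has mass at least $\nu_j\ge(1-\theta)\theta^j$. The two instances have the same data law, so an honest procedure retains both models with probability at least $1-2\delta$. ∎

### A.2 Proof of Theorem 4

**The loss.** For $z\in\Gamma_f\setminus\Gamma_g$, let $W_{f,g}(z)$ be the supremum of
$$\sum_i\theta^i\big((\ell_f+\ell_g)(w_i)-\Omega\big)$$
over finite sequences $w_0=z,w_1,\dots$ that satisfy $w_i\in U(w_{i-1})$ and alternate between $\Gamma_f\setminus\Gamma_g$ and $\Gamma_g\setminus\Gamma_f$. The empty sequence is allowed and has value $0$. Set $W_{f,g}=0$ elsewhere. Then $0\le W_{f,g}\le1/(1-\theta)$.

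Writing $W^+_{g,f}(z)=\sup_{z'\in U(z)}W_{g,f}(z')$, we have
$$W_{f,g}(z)\ge\ell_g(z)-\Omega+\theta W^+_{g,f}(z)\qquad\text{for all }z\in\Gamma_f.\tag{3}$$
For $z\notin\Gamma_g$, this follows by prepending $z$ to a sequence. For $z\in\Gamma_g$, prepending $z$ produces a chain, so the right side is at most $0$ by the definition of $\Omega$.

**Upper bound.** Let $T(f,g)=\mathbb E_{\hat\nu}[W_{f,g}-W_{g,f}]/(1-c)$, so that $T(g,f)=-T(f,g)$. Whatever the adversary does, $T(f^*,g)$ is at least the average of the independent variables
$$\frac{\mathbf 1\{i\text{ clean}\}\,W_{f^*,g}(z_i)-\mathbf 1\{i\text{ exposed}\}\,W^+_{g,f^*}(z_i)}{1-c}.$$
These have absolute value at most $1/(1-2c)$. By (3), their mean is at least $\mathbb E_\rho\ell_g-\Omega$.

Put $\beta=\sqrt{2\log(|\mathcal F|/\delta)/N}/(1-2c)$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$T(f^*,g)\ge\mathbb E_\rho\ell_g-\Omega-\beta\qquad\text{for all }g.$$
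Output the set $\{f:\min_gT(f,g)\ge-\Omega-\beta\}$. It contains $f^*$. Any member $g$ has $T(f^*,g)\le\Omega+\beta$, and hence $\mathbb E_\rho\ell_g\le2\Omega+2\beta$.

**Lower bound.** Apply Lemma 12 to a chain whose ratio exceeds $\Omega'$. Then
$$\mathbb E_{\rho_f}\ell_g+\mathbb E_{\rho_g}\ell_f\ge\sum_j\nu_j(\ell_f+\ell_g)(z_j)>\Omega',$$
so one of the two terms exceeds $\Omega'/2$. In either instance, an honest procedure retains both models with probability at least $1-2\delta$. ∎

### A.3 Proof of Theorem 8

Let $\lambda=\kappa^{\iota/2}=\theta^{-\alpha}$ and $K_1=3\kappa+4\kappa/(\kappa-1)$.

**Lemma 13 (Growth along a chain).** Under Assumption 6(ii) and the attack $U_I$, every chain for $f,g$ satisfies $\max\{e_f(z_j),e_g(z_j)\}\le K_1\sigma\lambda^j$.

*Proof.* Let $z=(x,y)\in\Gamma_f$ and $z'\in\Gamma_g$. If $z'=(x',y)$, with $x'$ differing from $x$ in one element, then
$$e_f(z')\le\sigma+d(f(x),f(x'))\le\sigma+\kappa\,d(g(x),g(x'))\le\sigma+\kappa(e_g(z)+\sigma).\tag{4}$$
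If $z'=(x,y')$, then
$$e_f(z')\le d(y',g(x))+d(g(x),y)+d(y,f(x))\le e_g(z)+2\sigma.\tag{5}$$
Both bounds also hold with $f$ and $g$ exchanged. Write $\epsilon_j=\max\{e_f(z_j),e_g(z_j)\}$, so that $\epsilon_0\le\sigma$ and $\epsilon_1\le3\kappa\sigma$.

*Type 2.* By (4) and (5), $\epsilon_{j+1}\le\kappa\epsilon_j+2\kappa\sigma$. Summing the geometric series gives the claim.

*Type 1.* We show that $\epsilon_{j+2}\le\kappa\epsilon_j+4\kappa\sigma$, which gives the claim in the same way. If at least one of the two steps changes the outcome, this follows from (4) and (5).

Otherwise both steps change the same input element. Then $z_j=(x,y)$ and $z_{j+2}=(x'',y)$ lie in the same set, say $\Gamma_f$, and $x,x''$ differ in at most that element. Thus $d(f(x),f(x''))\le2\sigma$, so $d(g(x),g(x''))\le2\kappa\sigma$ and $\epsilon_{j+2}\le\epsilon_j+2\kappa\sigma$.

*Type 0.* Every $z_j$ either has the same input as $z_0$, or differs from $z_0$ in just one input element. Applying (4) or (5) directly to $z_0$ and $z_j$ gives $\epsilon_j\le3\kappa\sigma$. ∎

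*Proof of Theorem 8.* We work on the event of Theorem 3(a). Fix $g\in\widehat{\mathcal F}$ and a $C$-covered $\pi\in\Pi$. Write $\mathbb E_\pi$ for expectation under $d^\pi\otimes P$.

**Model error.** Suppose first that $\iota=0$ or $\sigma=0$. By Lemma 13, tuples in $\Gamma_{f^*}$ with $e_g>K_1\sigma$ have infinite depth. Hence $\mathbb E_\pi e_g\le K_1\sigma+C\varepsilon_N$.

Otherwise, take $t\ge K_1\sigma$ and the largest $j$ with $K_1\sigma\lambda^j\le t$. Tuples in $\Gamma_{f^*}$ with $e_g>t$ have depth at least $j+1$. Also $\theta^{j+1}=\lambda^{-(j+1)/\alpha}\le(K_1\sigma/t)^{1/\alpha}$. Therefore
$$\rho(e_g>t)\le8(K_1\sigma/t)^{1/\alpha}+\varepsilon_N,$$
and this holds trivially for smaller $t$. With $t_*=K_1\sigma(8C)^\alpha$, coverage gives
$$\mathbb E_\pi e_g\le\int_0^1\min\{1,(t_*/t)^{1/\alpha}\}\,dt+C\varepsilon_N.$$
The integral is at most $1$. When $t_*<1$, it is also at most

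- $t_*/(1-\alpha)$ if $\alpha<1$;
- $t_*(1+\log(1/t_*))$ if $\alpha=1$;
- $\frac{\alpha}{\alpha-1}t_*^{1/\alpha}$ if $\alpha>1$.

In all cases $\sigma+\mathbb E_\pi e_g\le K\Psi+C\varepsilon_N$, with the stated logarithm at $\alpha=1$.

**Value error.** For $h\in\mathcal F$ and $\pi'\in\Pi$, let $G(r,s')=r+\gamma V_h^{\pi'}(s')$. Telescoping along a trajectory of the true MDP gives
$$|J(\pi')-J_h(\pi')|=\frac{\big|\mathbb E_{\pi'}[G(y)-G(h(x))]\big|}{1-\gamma}\le\frac{\Lambda\,\mathbb E_{\pi'}e_h}{1-\gamma}.\tag{6}$$

**Putting Together.** Let $g$ minimize $J_g(\pi)$ over $\widehat{\mathcal F}$. Since $f^*\in\widehat{\mathcal F}$, rule (2) gives $J_{f^*}(\hat\pi)\ge J_g(\pi)$. Applying (6) to $(f^*,\hat\pi)$ and to $(g,\pi)$ yields
$$J(\pi)-J(\hat\pi)\le\frac{\Lambda}{1-\gamma}(\sigma+\mathbb E_\pi e_g).\qquad∎$$

### A.4 Proof of Theorem 5

For (a), use the discrete metric on $Y$. Reversibility gives Assumption 6 with $\sigma=0$ and any $\kappa>1$. Assumption 7 holds with $\Lambda=2R_{\max}/(1-\gamma)$. Theorem 8 then applies with $\Psi=0$.

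For (b), let $L'=\log(4|\mathcal F|/\delta)$. Let $M_g$ and $M'_g$ count the clean and the exposed indices with $z_i\in\Gamma_{f^*}\setminus\Gamma_g$. By Lemma 11, with probability at least $1-\delta$,
$$\sqrt{M'_g}\le\sqrt{\theta M_g}+2\sqrt{L'}\qquad\text{for all }g.$$
Distinct tuples of $\Gamma_g$ differ in at least two elements. So every observed tuple in $\Gamma_g\setminus\Gamma_{f^*}$ comes from an index counted by $M'_g$. For $g=\hat f$, maximality gives
$$M_g\le N\hat\nu(\Gamma_{f^*}\setminus\Gamma_g)\le N\hat\nu(\Gamma_g\setminus\Gamma_{f^*})\le M'_g.$$
Hence $(1-\sqrt\theta)\sqrt{M'_g}\le2\sqrt{L'}$, so $M'_g\le16L'/(1-2c)^2$. Both counts in the statement are at most $M'_g$. ∎

### A.5 Proof of Theorem 9

We first reduce to a single decision. A *one-step problem* consists of:

- a finite set of state–action pairs $(u,a)$, with a start state $u^*$;
- two maps $F_+,F_-$ from these pairs to $[-\frac12,\frac12]$;
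- two finitely supported laws $\rho_+,\rho_-$ on triples $(u,a,o)$, with $|o|\le\frac12$ and $|o-F_\pm(u,a)|\le\sigma$ under $\rho_\pm$.

In world $\pm$, the *output* of a pair follows the conditional law of $o$ under $\rho_\pm$. If the pair has zero mass, its output is $F_\pm(u,a)$. The *gap* of an action is the amount by which its mean output at $u^*$ falls short of the best. We may declare the output to be logged either as the reward or as the next state.

**Lemma 14 (Embedding).** Suppose that:

1. permitted attacks, acting on each tuple independently, turn $\rho_+$ and $\rho_-$ into the same law;
2. in each world, some best action $a$ has $\rho_\pm(u^*,a)\ge m_0$;
3. the two gaps of every action at $u^*$ sum to at least $\Delta$.

Let $p_0=\min\{1,Cm_0/3\}$. Then a family as in Section 6 forces regret $p_0\Delta/(32(1-\gamma))$. A two-member family, in which each member uses only one of the two attacks, forces regret $p_0\Delta/4$. Both families satisfy Assumption 6(i). They satisfy Assumption 6(ii) if $F_+,F_-$ do.

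*Proof.*

**The MDPs.** There are $H=\lceil1/(4(1-\gamma))\rceil$ layers, and layer $h\in\{0,\dots,H-1\}$ has a sign $b_h\in\{+,-\}$. At a decision state $(h,u)$, an action produces an output $o$ as in world $b_h$. The outcome is $(o,[h,0])$ if the output is logged as the reward, and $(0,[h,o])$ otherwise.

The payment state $[h,o]$ has one action, which pays $o$ and leads to $(h+1,u^*)$. After the last layer comes an absorbing state with reward $0$. The process starts at $(0,u^*)$ with probability $p_0$, and in the absorbing state otherwise. The class $\mathcal F$ has one model for each sign vector, with outputs $F_{b_h}$.

**The assumptions.** Put payment states $[h,o]$ and $[h,o']$ at distance $|o-o'|$, and all other distinct states at distance $1/(1-\gamma)$. Let $d$ be the maximum of the reward distance and the state distance. Assumption 6(i) is immediate.

The distance $d(f(x),f(x'))$ depends on $f$ only when $x,x'$ are decision pairs in the same layer. It then equals the difference of the outputs, which gives the claim about Assumption 6(ii).

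For every model and policy, the value of $[h,o]$ is $o$ plus a term independent of $o$, and $|r+\gamma V(s')|\le1/(2(1-\gamma))$. Hence Assumption 7 holds with $\Lambda=2$.

**The data.** An optimal policy plays the action from condition 2 in every layer. Let $\omega_h\propto\gamma^{2h}$ be a probability vector on the layers. Let $\mu$ be the equal mixture of:

- the absorbing pair;
- a layer $h\sim\omega$, with a decision pair drawn from $\rho_{b_h}$;
- a layer $h\sim\omega$, with a payment state drawn from the average, over the two worlds, of its law after the optimal action.

The occupancy ratios on these three parts are at most $3$, $3p_0/m_0$ and $6$, so the optimal policy is $C$-covered. The adversary attacks only the second part, as in condition 1. The observed law is then independent of the signs.

**The regret.** Draw the signs independently and uniformly. Then $b_h$ is independent of the data and of the history before the action in layer $h$. That action therefore has expected gap at least $\Delta/2$.

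Its output is discounted by at least $\gamma^{2h+1}\ge1/4$, because $\gamma\geq1/2$ and $\gamma^{2h}\ge1-2h(1-\gamma)\ge1/2$. The average regret is at least $p_0H\Delta/8$. For the two-member family, use a single layer, where the discount is at least $1/2$. ∎

*Proof of Theorem 9.* Constants in $\asymp$ depend only on $c$ and $\kappa$.

**Type 0.** Take $u,a\in\{\pm1\}$, $o\in\{\pm\sigma\}$, $F_\pm=0$ and $u^*=1$. Under $\rho_\pm$, the pair $(u,a)$ is uniform. Independently of it, the product $uao$ has sign $\pm$ with probability $1/(2(1-c))=(1+\theta)/2$.

Fix an element of $I$, and log the output there if it is $r$ or $s'$. In world $\pm$, the adversary negates this element in each exposed tuple whose product has sign $\pm$. The observed triple is uniform in both worlds. Lemma 14 applies with $m_0=1/4$ and $\Delta=2\theta\sigma$.

**A spiral chain.** For types 1 and 2, let $\kappa'=1$ and $\kappa'=\kappa$ respectively. Define $t_0=\sigma$ and
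$$t_{j+1}=\begin{cases}\sigma+\kappa'(t_j+\sigma)&\text{for even }j,\\ \sigma+\kappa(t_j+\sigma)&\text{for odd }j.\end{cases}$$
Then $t_j\asymp\sigma\lambda^j$ and $t_j\ge(2j+1)\sigma$. Consider the invertible linear map
$$p=\kappa'v+w,\qquad q=v-\kappa w.$$
For $j\equiv0,1,2,3\pmod4$ respectively, let $(v_j,w_j)$ be the preimage of
$$(p_j,q_j)=(\sigma,-t_j),\quad(t_j,\sigma),\quad(-\sigma,t_j),\quad(-t_j,-\sigma).$$

From an even $j$, the increment of $(p,q)$ is $\pm(t_j+\sigma)(\kappa',1)$, so only $v$ changes. From an odd $j$, it is $\pm(t_j+\sigma)(1,-\kappa)$, so only $w$ changes, by $t_j+\sigma$ in absolute value.

Fix $J\equiv3\pmod4$ with $t_{J+2}\le1/4$, and use the points $j\le J+2$. Choosing $\sigma_0$ small makes $J=3$ admissible. The inverse map is
$$v=\frac{\kappa p+q}{\kappa\kappa'+1},\qquad w=\frac{p-\kappa'q}{\kappa\kappa'+1}.$$
Hence $|v_j|,|w_j|\le1/4$ and $|\kappa w_j|=|v_j-q_j|\le1/2$, so all outputs below lie in $[-\frac12,\frac12]$.

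In each case below, point $j$ becomes a triple with $F_+-o=p_j$ and $F_--o=q_j$. These triples form a chain whose even terms fit $F_+$ and whose odd terms fit $F_-$. Lemma 12 supplies laws $\rho_\pm$ satisfying condition 1. World $+$ attacks only the element holding $v$, and world $-$ only the element holding $w$. Each triple has mass at least $\underline m=(1-\theta)\theta^{J+2}$ in its own world.

**State and action.** Use the triples $(u,a,o)=(v_j,w_j,0)$, with only these pairs available. Let
$$F_+=\kappa u+a,\qquad F_-=u-\kappa a.$$
These maps have distortion $\kappa$. Let $u^*=v_J=v_{J+1}$. For odd $j$, the number $|v_j|=(\kappa t_j+\sigma)/(\kappa^2+1)$ increases strictly and exceeds $|v_0|$. So the only actions at $u^*$ are $w_J$ and $w_{J+1}$.

In world $+$, action $w_{J+1}$ has output $0$, and $w_J$ has output at most $-t_J+\sigma$. In world $-$, action $w_J$ has output $0$, and $w_{J+1}$ has output at most $-t_{J+1}+\sigma$. Conditions 2 and 3 hold with $m_0=\underline m$ and $\Delta=t_J-\sigma$.

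**Action and outcome.** Log the output in an outcome element belonging to $I$. Use one state, actions $a=w_j$ and outputs $o=-v_j$. Let $F_+=a$ and $F_-=-\kappa a$, which have distortion $\kappa$.

Every action has mass at least $\underline m$ in both worlds, because $w_j=w_{j+1}$ for even $j$ and the last index is odd. The two gaps of an action $a$ sum to at least
$$(\max_jw_j-a)+\kappa(a-\min_jw_j)-4\sigma\ \ge\ |w_{J+1}-w_J|-4\sigma\ =\ t_J-3\sigma.$$

**State and outcome.** Log the output as in the previous case. Use states $u=w_j$ and two actions, *play* and *pass*. The chain consists of the triples $(w_j,\text{play},-v_j)$. Let
$$F_+(u,\text{play})=u,\qquad F_-(u,\text{play})=-\kappa u,\qquad F_\pm(u,\text{pass})=\frac{(1-\kappa)u}{2}.$$
Changing the action moves both maps by $(\kappa+1)|u|/2$, so the distortion is again $\kappa$.

Choose $u^*\in\{w_J,w_{J+1}\}$ with $|u^*|\ge(t_J+\sigma)/2$. Mix each $\rho_\pm$ equally with the noiseless pass triple at $u^*$, which is never attacked. Both actions then have mass at least $\underline m/2$ in both worlds. Play beats pass by at least $(t_J-\sigma)/2$ in one world, and loses by at least as much in the other.

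**Putting Together.** Every $I$ of type 1 or 2 contains a pair of elements of the same type, and each such pair is treated above. Since $t_J\ge7\sigma$, in every case we may take $\Delta=t_J/3$ and $m_0=\underline m/2$. Then
$$p_0\Delta\asymp\sigma\lambda^J\min\{1,C\theta^J\}.$$

If $\alpha\le1$, take the largest admissible $J\le3+\log C/\log(1/\theta)$. Then $C\theta^J\ge\theta^3$ and $\sigma\lambda^J\asymp\min\{1,\sigma C^\alpha\}$.

If $\alpha>1$, take the largest admissible $J$. Then $\sigma\lambda^J\asymp1$ and $\theta^J\asymp\sigma^{1/\alpha}$.

In both cases $p_0\Delta\asymp\Psi$, and Lemma 14 gives both statements. ∎

### A.6 Proof of Proposition 10

**Upper bound in (a).** Call a tuple wild if at least two of its elements are exposed, so that $\eta\le6c_0^2$. Among the other tuples, the odds of one exposed element against none are $\theta=4c_0/(1-c_0)\le4/5$. Apply Theorem 8 with $I=\{s,a,r,s'\}$ and $\Psi=0$.

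**Lower bound in (a).** Use the pairs $(0,0)$ and $(-\frac14,\pm\frac14)$, with $u^*=-\frac14$ and $F_\pm=u\pm a$. Let $\rho_\pm$ put mass $m_0=c_0^2/(1+c_0^2)$ on $(-\frac14,\pm\frac14,0)$ and the rest on $(0,0,0)$.

Whenever both the state and the action of $(0,0,0)$ are exposed, the adversary writes $(-\frac14,\mp\frac14,0)$. Since $c_0^2(1-m_0)=m_0$, the two observed laws agree. Apply Lemma 14 with $\Delta=1/2$.

**Part (b).** Use states $\{0,1\}$, actions $\{+,-\}$ and $u^*=1$. Let $F_\pm(1,\mp)=-\frac12$, and let $F_\pm=0$ elsewhere. Let $\rho_\pm$ give masses $(1-c)/2$, $1/2$ and $c/2$ to the pairs $(0,\pm)$, $(0,\mp)$ and $(1,\pm)$, all with output $0$.

The adversary changes each exposed $(0,\mp)$ into $(1,\mp)$, which makes the observed laws agree. Apply Lemma 14 with $m_0=c/2$ and $\Delta=1/2$. ∎

## B Discussion of the Corruption Setting

Our upper bounds need the corrupted positions to be random, as they are in the benchmark. They do not apply to an adversary who selects the positions. They also assume that the noise level $\sigma$ is known.

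Our lower bounds concern independent tuples from an arbitrary distribution $\mu$, so the learner cannot use trajectory order. The hard instances contain known resets. They therefore establish tightness under Assumption 6, and not under the stronger requirement that the whole system be bi-Lipschitz.
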